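\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\om}{\omega_{max}}
\newcommand{\ch}[1]{\langle #1\rangle}

\begin{document}
\title{Superoscillations Through Infinitely Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals of any bandwidth can be made to pass through finitely many
arbitrarily chosen points, as Kempf proved. For infinitely many points this
can fail, and the outcome depends both on the crowding of the times and on the
decay of the amplitudes.

Here, we treat every locally finite set of real times $t_j$. We attach to each
time an explicit number $\kappa_j$, obtained by counting points in intervals,
and show that amplitudes $a_j$ can be prescribed with energy of order at most
$\sum|a_j|^2e^{C\kappa_j}$. These weights are optimal up to absolute constant
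factors in the exponent and in the bandwidth. For amplitudes which are square
summable against every power of a given weight, we deduce a necessary and
sufficient condition for interpolation to be possible at all bandwidths. If
the logarithm of the weight is a nondecreasing doubling function of $|t|$, we
also find the exact condition for interpolation strictly below any one given
bandwidth.
\end{abstract}

\section{Introduction}

A bandlimited function can, for a while, oscillate much faster than its highest
frequency. Such superoscillations were exhibited by Aharonov, Berry and others,
see \cite{berry}. Kempf \cite{kempf} proved that they can be designed at will:
for every bandwidth, some signal of finite energy takes prescribed amplitudes
at any finite set of times. He also observed that a signal cannot be prescribed
freely on an interval. Our subject is the case in between, that of infinitely
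many discrete times. As in \cite{kempf}, we use the language of signals, and the
reader may substitute fields in one dimension with an ultraviolet cut-off.

Let us recall what is known. For finitely many times, the energy cost has been
studied for equidistant points \cite{fk,tgk}. In the guise of the conditioning
of Fourier matrices, it has also been studied for clustered, multiscale and
regularly distributed points \cite{bg,li,su}. For such special finite
configurations these estimates can be much more precise than ours.

For infinitely many times there are two classical results. By the work of
Kahane, Beurling and Landau \cite{kahane,beurling,landau}, all square summable
amplitudes can be prescribed strictly below a given bandwidth exactly if the
times are uniformly separated and their upper uniform density is below the
Nyquist rate. This rules out ever longer stretches of superoscillation, as does
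the extension to clusters of bounded size \cite{bkl}. At the other extreme, the
theorem of Beurling and Malliavin \cite{bm} gives the critical bandwidth for the
existence of a signal which is $1$ at one of the times and $0$ at the others.
It allows long superoscillations, but it gives no bound on their cost. It
therefore does not say which infinite sequences of amplitudes can be attained.

The closest work on the intermediate range concerns entire functions of
exponential type with, for example, polynomial growth on the real axis. Their
interpolating sets were characterized in \cite{em,squires,moo}, but there the
bandwidth may be as large as needed. For fixed bandwidth, Abuzyarova
\cite{abu} has used a density which is defined by the existence of a suitable
entire function. We know of no criterion at fixed bandwidth which is stated in
terms of the times alone and covers this range.

We will address three points.

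Firstly, we estimate from above and below the cost of each point of an
arbitrary locally finite set. The constants are absolute, so they do not depend
on the number of points. The two estimates differ by constant factors in the
exponent and in the bandwidth.

Secondly, for an arbitrary scale of decay of the amplitudes, we determine the
sets on which the conclusion of Kempf's theorem, interpolation at every
bandwidth, remains true.

Thirdly, for monotone scales of decay with a doubling property, we find the
exact condition for interpolation strictly below a fixed bandwidth. The case of
no decay is the Kahane--Beurling--Landau theorem.

The proofs draw on several older ideas. Testing a set of zeros against
nonnegative logarithmic potentials is the method of Koosis \cite{koosis} and
Khabibullin \cite{khab}. The use of a weighted energy integral goes back to
\cite{bm} and is developed in \cite{koosis}. We obtain it as a nonlocal
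Caccioppoli inequality. The passage from subharmonic to entire functions by
$L^2$ estimates is standard, see \cite{cohen} for a recent use in this circle
of problems.

\section{An example: excerpts of growing length}

Consider a recording with $r$ samples per second, where $r$ exceeds the Nyquist
rate $2\om$ of our channel. At each time $2^k$ we wish to play an excerpt of
duration $T_k$. We are then prescribing amplitudes on the set
\begin{equation}
\Lambda=\frac1r\mathbb Z\,\cap\,\bigcup_{k\ge1}\,[2^k,2^k+T_k],
\qquad 0\le T_k\le 2^{k-1}.
\label{bursts}
\end{equation}
Kempf's theorem covers any finite number of excerpts. If the $T_k$ are
unbounded, the upper uniform density of $\Lambda$ is $r$, so some square
summable amplitudes cannot be attained.

Intuitively, the $k$-th excerpt should need an amplification which is
exponential in $T_k$, and we should be able to pay for it by playing later
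excerpts more quietly. For amplitudes which fall faster than every power of
time, this suggests the condition $T_k=O(k)$. We will see in
Sec.~\ref{beethoven} that this is exactly right. We will also see that the
intuition has a limit: if $\sum T_k^24^{-k}$ diverges, then no decay of the
amplitudes is sufficient.

\section{Through which sets of points can a bandlimited signal pass?}

\subsection{Definitions}

A \emph{signal} of bandwidth $\om$ is a function
\[
\phi(t)=\int_{-\om}^{\om}\tilde\phi(\omega)\,e^{2\pi i\omega t}\,d\omega,
\qquad \tilde\phi\in L^2 .
\]
Its \emph{energy} is $\|\phi\|^2=\int|\phi(t)|^2dt$ and its \emph{Nyquist rate}
is $\sigma=2\om$. By the Paley--Wiener theorem, the signals are the entire
functions of exponential type at most $\pi\sigma$ which are square integrable
on $\R$. They obey $|\phi(t)|^2\le\sigma\|\phi\|^2$ for real $t$.

Let $\Lambda=\{t_j\}$ be a nonempty set of distinct real times without finite
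accumulation point. We write $n(I)$ for the number of times in a compact
interval $I$, and $|I|\ge0$ for its length. Given a rate $\rho>0$, we define the
\emph{excess} at $x$ and its weighted integral:
\begin{equation}
E_\rho(x)=\sup_{I\ni x}\big(n(I)-\rho|I|\big),\qquad
S_\rho(t,R)=\int_\R\frac{E_\rho(x)\,dx}{(R+|x-t|)^2}.
\end{equation}
The function $E_\rho$ is nonnegative. It is either $\rho$-Lipschitz or
identically infinite. The near neighbors of $t_j$ are measured by
\begin{equation}
L_j(R)=\sum_{k\ne j}\log^+\frac{R}{|t_k-t_j|}.
\end{equation}
Let $R_j(\rho)$ be the least $R\ge1/\rho$ with $S_\rho(t_j,R)\le\rho$. The
\emph{crowding number} of $t_j$ is
\begin{equation}
\kappa_j(\rho)=\rho R_j(\rho)+L_j(R_j(\rho))\ \ge\ 1.
\end{equation}
If there is no such $R$, we put $\kappa_j(\rho)=\infty$. By dominated
convergence, the crowding numbers are all finite if
$\int E_\rho(x)(1+x^2)^{-1}dx<\infty$, and they are all infinite otherwise.

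Finally, any numbers $W_j\ge1$ define a class of amplitudes
\[
\mathcal A_W=\Big\{(a_j):\ \sum_j|a_j|^2e^{AW_j}<\infty\ \text{ for all }A>0\Big\}.
\]
For $W_j=1$ this is $\ell^2$. The choice $W_j=\log(e+|t_j|)$ expresses decay
faster than every power of time. A signal \emph{attains} $(a_j)$ if
$\phi(t_j)=a_j$ for all $j$.

\subsection{Proposition}

\textbf{Proposition 1.} \emph{There is an absolute constant $C$ such that the
following holds for every such set $\Lambda$ and every $\rho>0$.}
\begin{enumerate}
\item[(a)] \emph{If $2\om\ge C\rho$ and the crowding numbers are finite, then
all amplitudes for which the sum below converges are attained by a signal of
bandwidth $\om$ with}
\[
\|\phi\|^2\le\frac1\rho\sum_j|a_j|^2\,e^{C\kappa_j(\rho)} .
\]
\item[(b)] \emph{If $2\om\le\rho/20$, then every signal of bandwidth $\om$ which
is $1$ at $t_j$ and $0$ at the other times obeys}
\[
\|\phi\|^2\ge\frac1\rho\,e^{\kappa_j(\rho)/6}.
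\]
\item[(c)] \emph{Let $W_j\ge1$ be arbitrary. Every sequence in $\mathcal A_W$ is
attained at every bandwidth if and only if $\sup_j\kappa_j(\rho)/W_j<\infty$
for every $\rho>0$.}
\end{enumerate}

For a set of $N$ times we have $E_\rho\le N$, and hence $R_j(\rho)\le2N/\rho$.
Thus (a) contains the theorem of \cite{kempf}.

\subsection{Proof}

Most of the work goes into a more precise form of (a). In this subsection $C$
denotes absolute constants, which may change from line to line.

\medskip\noindent
\textbf{Lemma.} \emph{Let $0<\epsilon\le1$, and let $R_j\ge1/\rho$ be any radii
with $S_\rho(t_j,R_j)\le\epsilon^3\rho$. If the sum below converges, then
$(a_j)$ is attained by a signal with Nyquist rate at most $(1+C\epsilon)\rho$
and}
\begin{equation}
\|\phi\|^2\le\frac{C}{\rho\,\epsilon^{8}}\sum_j|a_j|^2
\exp\big(2L_j(R_j)+C\rho R_j\big).
\label{lemma}
\end{equation}

The plan is as follows. We fix one time and cover the distant times by intervals
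which are short compared with their distance from it. An energy estimate then
shows that the sum of a nonnegative logarithmic potential over the times cannot
much exceed its integral. A minimax argument turns this inequality into a
subharmonic function with poles at the other times. From it we obtain a signal
which isolates the chosen time, and we add up these signals.

We quote two results.
\begin{itemize}
\item \emph{Ky Fan's lemma} \cite[9.10]{djt}. Let $\mathcal F$ be a convex
family of convex, lower semicontinuous functions with values in
$(-\infty,\infty]$, defined on a compact convex subset of a Hausdorff
topological vector space. If each of them is $\le B$ somewhere, then all of them
are $\le B$ at a common point.
\item \emph{The Ohsawa--Takegoshi theorem} \cite{ot}, for a point in the plane.
If $u$ is subharmonic on $\mathbb C$ and $u(0)=0$, then there is an entire
function $F$ with
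\begin{equation}
F(0)=1,\qquad\int_{\mathbb C}\frac{|F(z)|^2e^{-2u(z)}}{(1+|z|^2)^2}\,d^2z\le C .
\label{ot}
\end{equation}
\end{itemize}

By rescaling time we may take $\rho=1$. We fix $j$, shift $t_j$ to $0$, and put
$R=R_j$ and $\Lambda'=\Lambda\setminus\{0\}$. Until further notice $\Lambda$ is
finite.

\subsubsection*{Covering the times by short intervals}

Put $\beta=1+100\epsilon$. On $[-R,R]$ the excess is at least $n([-R,R])-2R$,
and $(R+|x|)^{-2}$ has integral $1/R$ there. Hence
\begin{equation}
n([-R,R])\le(2+\epsilon^3)R\le\min(3R,\,2\beta R).
\label{near}
\end{equation}

Let $p$ be the first time to the right of $R$. The function
$x\mapsto n([p,x])-\beta(x-p)$ starts at $1$, is right continuous, jumps only
upwards and tends to $-\infty$. It therefore has a first zero $p'>p$. We select
$[p,p']$ and repeat the procedure from the first time beyond $p'$. We do the
same, reflected, to the left of $-R$. This covers the times outside $[-R,R]$ by
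disjoint intervals $I$ which do not meet $[-R,R]$ and which obey
\[
n(I)=\beta|I|.
\]
Let $d_I$ and $b_I=d_I+|I|$ be the least and the greatest value of $|x|$ on $I$.
Since $E_1\ge100\epsilon|I|$ on $I$, the hypothesis gives
$\sum_I|I|^2/(R+b_I)^2\le\epsilon^2/100$. In particular $|I|\le b_I/5$, so that
$R+b_I\le2b_I\le\frac52d_I$. Therefore
\begin{equation}
\sum_I\frac{|I|^2}{d_I^2}\le\epsilon^2 .
\label{short}
\end{equation}

\subsubsection*{The test potentials and their energy}

Choose $P\ge\#\Lambda$ so large that $[-R,R]$ and all the intervals $I$ lie in
$[-P/4,P/4]$. We work on the circle $\T=\R/P\mathbb Z$, with
\[
g(z)=\log|2\sin(\pi z/P)|,\qquad \ch x=\frac P\pi\,|\sin(\pi x/P)| .
\]
The function $g$ has mean zero on $\T$. The chord length $\ch{x-y}$ is a metric
on $\T$, and $\frac2\pi|x|\le\ch x\le|x|$ for $|x|\le P/2$. For a smooth
probability density $\tau$ on $\T$ we put
\[
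h_\tau=\tau*g-g,\qquad V=h_\tau-\min_\T h_\tau\ \ge0 .
\]
These functions are smooth except at $0$, where they tend logarithmically to
$+\infty$. Note that $\|V\|_1=\int_\T V=-P\min h_\tau$. For $X\subset\T$ let
\[
D(X)=\int_X\int_\T\min(\ch x,\ch y)^2\,\frac{(V(x)-V(y))^2}{\ch{x-y}^2}\,dy\,dx .
\]
We claim that
\begin{equation}
D(\T)\le4\|V\|_1^2 .
\label{energy}
\end{equation}

To see this, consider the form
\[
\mathcal B(f,\psi)=\int_\T\int_\T
\frac{(f(x)-f(y))(\psi(x)-\psi(y))}{\ch{x-y}^2}\,dy\,dx .
\]
For $e_m(x)=e^{2\pi imx/P}$, Fej\'er's integral gives
$\mathcal B(e_m,e_{-l})=4\pi^2|m|\delta_{ml}$. Since
$g=-\sum_{m\ne0}e_m/(2|m|)$, it follows that
\[
\mathcal B(g(\cdot-s),\psi)=2\pi^2\Big(\frac1P\int_\T\psi-\psi(s)\Big)
\]
for trigonometric polynomials $\psi$. The function $|g(x)-g(y)|/\ch{x-y}$ is
integrable on $\T^2$. By Fej\'er means and dominated convergence, the formula
therefore holds for all Lipschitz $\psi$. We take $\psi(x)=\ch x^2V(x)$, which is
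Lipschitz, nonnegative and zero at $0$. Then
\[
\mathcal B(V,\psi)=2\pi^2\Big(\psi(0)-\int_\T\psi\tau\Big)\le0 .
\]
For nonnegative numbers $p,q,v,w$ we have
$\min(p,q)|v-w|\le|pv-qw|+\min(v,w)|p-q|$, and hence
\begin{align*}
\min(p,q)^2(v-w)^2&\le2(pv-qw)^2+2vw(p-q)^2\\
&=2(v-w)(p^2v-q^2w)+4vw(p-q)^2 .
\end{align*}
Insert $p=\ch x$, $q=\ch y$, $v=V(x)$, $w=V(y)$ and use $|p-q|\le\ch{x-y}$. This
gives $D(\T)\le2\mathcal B(V,\psi)+4\|V\|_1^2$, which proves
Eq.~\eqref{energy}.

\subsubsection*{Summing a test potential over the times}

We now show that, for every $\tau$,
\begin{equation}
\sum_{t\in\Lambda'}V(t)\le\gamma\|V\|_1+B,\qquad
\gamma=1+C\epsilon,\quad B=L_j(R)+CR .
\label{key}
\end{equation}

First let $0<|t|\le R$. For $|x|\le R$ and $s\in\T$ we have
\[
g(t-s)-g(x-s)\le\log\Big(1+\frac{2R}{\ch{x-s}}\Big).
\]
The mean of the right side over $|x|\le R$ is at most $C$. Also
$g(x)-g(t)\le\log(R/|t|)+\log(\pi/2)$. Thus
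\[
V(t)\le\frac1{2R}\int_{-R}^RV+\log\frac R{|t|}+C,
\]
and by Eq.~\eqref{near},
\begin{equation}
\sum_{t\in\Lambda',\,|t|\le R}V(t)\le\beta\int_{-R}^RV+L_j(R)+CR .
\label{nearsum}
\end{equation}

Next let $t$ lie in one of the intervals $I$, and write $\ell=|I|$, $d=d_I$. The
variable $\zeta(y)=\frac\pi P\cot(\pi y/P)$ maps $\T\setminus\{0\}$ bijectively
onto $\R$, with
\[
|\zeta'(y)|=\ch y^{-2},\qquad
|\zeta(y)-\zeta(t)|=\frac{\ch{t-y}}{\ch t\ch y}.
\]
The Cauchy distribution in $\zeta$ with center $\zeta(t)$ and width
$\ell/\ch t^2$ therefore becomes the probability density
\[
Q(y)=\frac1\pi\,\frac{\ell}{\ch{t-y}^2+\ell^2\ch y^2/\ch t^2}
\]
on $\T$. For each $s$ we can write $g(y-s)-g(y)=\log|c_1+c_2\zeta(y)|$ with
real $c_1,c_2$. The mean of this function with respect to $Q$ is
$\log|c_1+c_2(\zeta(t)+i\ell/\ch t^2)|$, which is at least its value at $y=t$.
Integrating against $\tau(s)\,ds$ we obtain $V(t)\le\int VQ$, and so
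\[
V(t)-\frac1\ell\int_IV\le\frac1\ell\int_I\int_\T(V(y)-V(x))\,Q(y)\,dy\,dx .
\]
We split the inner integral in two. Where $\ch y<\ch t/2$ we have
$\ch{t-y}\ge d/\pi$, so this part is at most $\pi\ell d^{-2}\|V\|_1$. Where
$\ch y\ge\ch t/2$ we have, for $x\in I$,
\[
\min(\ch x,\ch y)\ge\frac d\pi,\qquad
Q(y)\le\frac{4\ell}{\pi(\ch{t-y}^2+\ell^2)}\le\frac{8\ell}{\pi\ch{x-y}^2}.
\]
By the Cauchy--Schwarz inequality for the probability measure
$\ell^{-1}dx\,Q(y)\,dy$, this part is at most $Cd^{-1}D(I)^{1/2}$. Since $I$
contains $\beta\ell$ times and $\beta\le101$,
\[
\sum_{t\in\Lambda\cap I}V(t)\le\beta\int_IV
+C\frac{|I|^2}{d_I^2}\|V\|_1+C\frac{|I|}{d_I}D(I)^{1/2}.
\]
The intervals are disjoint, so $\sum_ID(I)\le D(\T)$. By
Eqs.~\eqref{short} and \eqref{energy} and Cauchy--Schwarz, the last two terms sum
to at most $C\epsilon\|V\|_1$. Adding Eq.~\eqref{nearsum} proves
Eq.~\eqref{key}.

\subsubsection*{A signal which isolates one time}

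Consider the positive measures $m$ on $\T$ of mass $\gamma P-\#\Lambda'$. They
form a weak$^*$ compact convex set. Put $\mu=m+\sum_{t\in\Lambda'}\delta_t$. The
functions $m\mapsto\int h_\tau\,d\mu$ are affine and lower semicontinuous, and
they form a convex family. If $m$ is concentrated at a minimum of $h_\tau$, then
by Eq.~\eqref{key}
\[
\int h_\tau\,d\mu=\sum_{t\in\Lambda'}V(t)+\gamma P\min h_\tau
=\sum_{t\in\Lambda'}V(t)-\gamma\|V\|_1\le B .
\]
Ky Fan's lemma gives a single $\mu$ with $\int h_\tau\,d\mu\le B$ for all
$\tau$. In particular $\int g\,d\mu$ is finite, and
\[
u(z)=\int_\T g(z-t)\,d\mu(t)-\int_\T g\,d\mu
\]
is subharmonic on $\mathbb C$ with $u(0)=0$. We have
$\int u\tau=\int h_\tau\,d\mu\le B$ for all $\tau$, so $u\le B$ almost
everywhere on $\R$.

Now $g(x+iy)-\pi|y|/P$ is the Poisson integral of $g$, and $\mu$ has mass
$\gamma P$. Hence
\[
u(x+iy)\le B+\pi\gamma|y|
\]
for $y\ne0$, and by the sub-mean value property also for $y=0$.

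Take $F$ from Eq.~\eqref{ot}. Near each $t\in\Lambda'$ the function
$u(z)-\log|z-t|$ is bounded above. Thus $e^{-2u}$ is not integrable there, and
$F(t)=0$. The mean value inequality on unit discs gives
\[
|F(z)|\le C(1+|z|)^2e^{B+\pi\gamma|\mathrm{Im}\,z|}.
\]
We multiply $F$ by $\big(\sin(\pi\epsilon z/4)/(\pi\epsilon z/4)\big)^4$ and undo
the shift of time. The result is a signal $\phi_j$ with Nyquist rate at most
$\gamma+\epsilon$ and
\begin{equation}
\phi_j(t_k)=\delta_{jk},\qquad
|\phi_j(x)|\le\frac{M_j}{(1+|x-t_j|)^2},\qquad
M_j=C\epsilon^{-4}e^{L_j(R_j)+CR_j}.
\label{peak}
\end{equation}

Now let $\Lambda$ be infinite. Deleting times other than $t_j$ can only decrease
$E_1$ and $L_j$. So Eq.~\eqref{peak} holds with the same $M_j$ for every finite
subset which contains $t_j$. We exhaust $\Lambda$ by such subsets and take a weak
limit of the signals along a subsequence. Weak convergence of signals implies
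pointwise convergence, so Eq.~\eqref{peak} holds for $\Lambda$ itself.

\subsubsection*{Adding up the signals}

Divide $\R$ into cells of length $1$, and let $n_j$ be the number of times in the
cell of $t_j$. By Eq.~\eqref{near}, $n_j\le3R_j$. With
$\chi_j(x)=(1+|x-t_j|)^{-2}$ we have $\sum_j\chi_j(x)/n_j\le C$. Hence, for every
finite sum,
\[
\Big|\sum_ja_j\phi_j(x)\Big|^2\le C\sum_jn_jM_j^2|a_j|^2\chi_j(x).
\]
Integration shows that $\phi=\sum a_j\phi_j$ converges in $L^2$, hence
pointwise, and that it obeys Eq.~\eqref{lemma}. This proves the Lemma. Part (a)
is the case $\epsilon=1$, $R_j=R_j(\rho)$.

\subsubsection*{The lower bound}

We return to general $\rho$. Let $\phi$ be a signal with Nyquist rate $\sigma$
and $\phi(t_k)=\delta_{jk}$. Put $e^{B_j}=\sup_\R|\phi|$, $f=e^{-B_j}\phi$ and
$w=-\log|f|\ge0$ on $\R$, so that $w(t_j)=B_j$. Bounded functions of exponential
type obey the Poisson inequality \cite{koosis}
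\[
\log|f(z)|\le\pi\sigma|\mathrm{Im}\,z|
-\frac1\pi\int_\R\frac{|\mathrm{Im}\,z|}{|x-z|^2}\,w(x)\,dx .
\]
Dropping the integral and applying Jensen's formula gives, for real $x$ and
$r>0$,
\begin{equation}
\sum_{k\ne j}\log^+\frac r{|t_k-x|}\le w(x)+2\sigma r,
\qquad\text{in particular}\qquad L_j(r)\le B_j+2\sigma r .
\label{jensen}
\end{equation}
Keeping the integral and averaging over the circle $|z-t_j|=R$, on which
$|x-z|\le R+|x-t_j|$, gives
\begin{equation}
\int_\R\frac{w(x)\,dx}{(R+|x-t_j|)^2}\le\pi^2\sigma+\frac{\pi^2B_j}{2R}.
\label{poisson}
\end{equation}

Now assume $\sigma\le\rho/20$. If $x\in I$ and $|I|>0$, then Eq.~\eqref{jensen}
with $r=e|I|$ yields $n(I)-1\le w(x)+2e\sigma|I|$. Hence $E_\rho\le w+1$, and
\[
S_\rho(t_j,R)\le\frac\rho2+\frac{5B_j+2}R .
\]
It follows that $\rho R_j(\rho)\le10B_j+4$. By Eq.~\eqref{jensen},
$\kappa_j(\rho)\le12B_j+5$. Thus
\[
\|\phi\|^2\ge\frac{e^{2B_j}}\sigma\ge\frac{20}\rho\,e^{(\kappa_j(\rho)-5)/6},
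\]
which proves (b).

\subsubsection*{From existence to uniform bounds}

In (c), sufficiency follows from (a). For necessity, suppose that every sequence
in $\mathcal A_W$ is attained with Nyquist rate $\sigma$. The space
$\mathcal A_W$ is a Fr\'echet space with the norms
$\|a\|_A^2=\sum|a_j|^2e^{AW_j}$. Let $X_m$ consist of the sequences in
$\mathcal A_W$ which are attained by such a signal with $\|\phi\|\le m$. These
sets are convex and symmetric, and they are closed by weak compactness. By
Baire's theorem one of them contains a ball $\{\|a\|_A\le c\}$. Applying this to
sequences with a single nonzero entry, we find signals which isolate $t_j$ and
obey
\begin{equation}
\|\phi_j\|\le(m/c)\,e^{AW_j/2},\qquad\text{hence}\qquad B_j=O(W_j).
\label{baire}
\end{equation}
For $\sigma=\rho/20$, part (b) now gives $\kappa_j(\rho)=O(W_j)$. This completes
the proof of Proposition 1.

\section{At a fixed bandwidth, the threshold is the Nyquist rate}

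The constant factor between the bandwidths in (a) and (b) does no harm when all
bandwidths are considered together. We now remove it for regular scales of
decay. From here on, constants may depend on $\Lambda$, $W$ and the rates.

\subsection{Proposition}

Let $W:[0,\infty)\to[1,\infty)$ be nondecreasing and \emph{doubling}, meaning
that $W(2s)\le CW(s)$ for some $C$. Put $W_j=W(|t_j|)$. Examples are $1$,
$\log(e+s)$ and $1+s^p$ with any $p>0$.

\medskip\noindent
\textbf{Proposition 2.} \emph{For such $W$, every sequence in $\mathcal A_W$ is
attained by a signal of some bandwidth strictly below $\om$ if and only if, for
some $0<\rho<2\om$,}
\begin{equation}
\text{(i)}\ \int_\R\frac{E_\rho(x)}{1+x^2}\,dx<\infty,\qquad
\text{(ii)}\ E_\rho(x)=O(W(|x|)),\qquad
\text{(iii)}\ L_j(W_j)=O(W_j).
\end{equation}
\emph{In that case there are a single bandwidth below $\om$ and a single $A$ for
which all sequences with $\sum|a_j|^2e^{AW_j}<\infty$ are attained.}

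\medskip
Condition (i) is a form of the condition of Beurling and Malliavin. Condition
(ii) allows a burst near the time $x$ to contain of the order of $W(|x|)$ points
in excess of the rate $\rho$. Condition (iii) limits how closely they may be
packed. Conditions of this last kind also appear in \cite{em,squires,moo}. For
$W=1$ the three conditions say that $\Lambda$ is uniformly separated with upper
uniform density below $2\om$.

\subsection{Proof}

\subsubsection*{The conditions are sufficient}

Choose $\epsilon$ so small that the rate $(1+C\epsilon)\rho$ in the Lemma is
below $2\om$. By (i), we can choose $X\ge1$ with
\[
4\int_{|x|>X}\frac{E_\rho(x)}{x^2}\,dx\le\frac{\epsilon^3\rho}2 .
\]
For $|x|>2|t_j|+X$ we have $|x-t_j|\ge|x|/2$. Therefore
\begin{equation}
S_\rho(t_j,R)\le\frac{\epsilon^3\rho}2+\frac2R\,\sup_{|x|\le2|t_j|+X}E_\rho(x).
\label{split}
\end{equation}
By (ii) and doubling, the supremum is $O(W_j)$. So the Lemma applies with
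$R_j=KW_j$ for a large constant $K\ge1$. By (ii) and (iii),
\[
L_j(KW_j)\le L_j(W_j)+\big(2\rho KW_j+E_\rho(t_j)\big)\log K=O(W_j).
\]
Eq.~\eqref{lemma} now gives the assertion, with a single bandwidth and a single
$A$.

\subsubsection*{The conditions are necessary}

We repeat the argument which led to Eq.~\eqref{baire}, now allowing the bandwidth
$(1-1/m)\om$ in the definition of $X_m$, $m\ge2$. This gives a rate
$\sigma<2\om$ and isolating signals with $B_j=O(W_j)$. Condition (iii) follows
from Eq.~\eqref{jensen} with $r=W_j$. Fix rates $\sigma<\rho_1<\rho<2\om$.

We prove (i) for $\rho_1$, which implies it for $\rho$. Fix one isolating signal
and its function $w$. By Eq.~\eqref{poisson}, $\int w(x)(1+x^2)^{-1}dx<\infty$.
Suppose that an interval $I$ contains $n>\rho_1|I|$ of the times at which this
signal vanishes. Put $\ell=n/\rho_1$ and $r=\theta\ell$, where $\theta>0$ obeys
$\sigma(1+2\theta)<\rho_1$. Let $J$ be concentric with $I$ and of length
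$\ell+2r$. Integrating Eq.~\eqref{jensen} over $x\in J$ gives
$2rn\le\int_Jw+2\sigma r|J|$. Hence
\begin{equation}
\int_Jw\ge c|J|^2
\label{heavy}
\end{equation}
with a fixed $c>0$. Thus $E_{\rho_1}\le1+\rho_1H$, where $H(x)$ is the supremum of
the lengths of the intervals $J\ni x$ which obey Eq.~\eqref{heavy}.

Since $\int_{-Y}^Yw=o(Y^2)$, each such $J$ either lies in a fixed bounded set or
obeys $|J|\le\mathrm{dist}(0,J)/10$. The intervals of the first kind contribute a
bounded function to $H$. Consider those of the second kind which lie in
$[-Y,Y]$ and have positive length. Vitali's covering lemma selects disjoint ones,
$J_i$, such that each of the others is contained in some $5J_i$ and has length at
most $2|J_i|$. Their contribution to $H$ is thus at most
$2\sum_i|J_i|\mathbf 1_{5J_i}$. On $5J_i$ the function $1+x^2$ varies by a bounded
factor, so Eq.~\eqref{heavy} gives
\[
\sum_i|J_i|\int_{5J_i}\frac{dx}{1+x^2}\le C\sum_i\int_{J_i}\frac{w(x)\,dx}{1+x^2}
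\le C\int_\R\frac{w(x)\,dx}{1+x^2}.
\]
Letting $Y\to\infty$ proves (i).

For (ii), let $I\ni x$ contain $n>\rho|I|$ times. Then
\[
(\rho-\rho_1)|I|\le E_{\rho_1}(x)\le C(1+|x|),
\]
because $E_{\rho_1}$ is finite and Lipschitz. By doubling, $B_j=O(W(|x|))$ for
all $t_j\in I$. Put $\ell=n/\rho$ and $r=\theta\ell$, where now $0<\theta<1$ obeys
$\rho(2-\theta)/(1+\theta)>2\sigma$. In the following, all sums run over the
times in $I$. For $0<s\le r$, Cauchy--Schwarz gives
\[
\sum_{j,k}(s-|t_j-t_k|)_+=\int\Big(\sum_j\mathbf 1_{[t_j,t_j+s]}\Big)^2
\ge\frac{n^2s^2}{\ell+s}\ge\frac{n\rho s^2}{1+\theta}.
\]
The diagonal terms add up to $ns$. We use the identity
\[
\log^+\frac rd=\int_0^r\frac{(s-d)_+}{s^2}\,ds+\frac{(r-d)_+}r\qquad(d>0)
\]
and discard the range $s<\theta r$. This yields
\[
\frac1n\sum_jL_j(r)\ge\rho\,\frac{2-\theta}{1+\theta}\,r-\log\frac1\theta-1 .
\]
By Eq.~\eqref{jensen}, the left side is at most $2\sigma r+O(W(|x|))$. Hence $r$,
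and with it $n$, is $O(W(|x|))$. This proves (ii) and Proposition 2.

\subsection{The exact rate of decay}

When the excess is small compared with $W$, the constant in the exponent can be
determined as well.

\medskip\noindent
\textbf{Proposition 3.} \emph{Let $W$ be as above and unbounded, and let
$\Lambda$ be infinite. Suppose that for some $\rho<2\om$ condition (i) holds and
$E_\rho(x)=o(W(|x|))$. Put}
\[
s_*=\lim_{\theta\to0^+}\ \limsup_{|t_j|\to\infty}\frac{L_j(\theta W_j)}{W_j}.
\]
\emph{If $s>s_*$, then all sequences with $\sum|a_j|^2e^{2sW_j}<\infty$ are
attained at bandwidth $\om$. If $s<s_*$, then some are not.}

\medskip
The number $s_*$ is a variant of the classical index of condensation of a
sequence. To prove the first claim, fix $\theta>0$. The supremum in
Eq.~\eqref{split} is now $o(W_j)$. So the Lemma applies with $R_j=\theta W_j$ for
all but finitely many $j$, and with some finite radii for the others. For small
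$\theta$ and large $|t_j|$, the exponent in Eq.~\eqref{lemma} is at most $2sW_j$.

Conversely, suppose that all these sequences are attained. Baire's theorem,
applied to the Hilbert space which they form, gives $B_j\le sW_j+O(1)$. Then
Eq.~\eqref{jensen} with $r=\theta W_j$ gives $s_*\le s$.

\subsection{Beethoven at 1Hz, again and again?}
\label{beethoven}

We return to the excerpts of Eq.~\eqref{bursts}, with $r>2\om$. For $W$ as in
Proposition 2, all sequences in $\mathcal A_W$ are attained strictly below the
bandwidth $\om$ if and only if
\begin{equation}
\sum_k\frac{T_k^2}{4^k}<\infty\qquad\text{and}\qquad T_k=O(W(2^k)).
\label{excerpts}
\end{equation}
Indeed, on the $k$-th window $\Delta_k=[2^k,2^k+T_k]$ we have
$E_\rho\ge(r-\rho)T_k-1$. So (i) and (ii) imply Eq.~\eqref{excerpts}.

Conversely, assume Eq.~\eqref{excerpts} and let $\rho>0$. The first $k$ windows
contain $o(2^k)$ times. An interval which meets $\Delta_k$ and an earlier window
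has length at least $2^{k-2}$. Intervals which meet several windows therefore
have uniformly bounded excess, and
\[
E_\rho(x)\le C+\sum_k\big(rT_k+1-\rho\,\mathrm{dist}(x,\Delta_k)\big)_+ .
\]
The $k$-th term has height and width $O(1+T_k)=o(2^k)$, which gives (i) and (ii).
Condition (iii) holds because $L_j(R)\le2\sum_{m\ge1}\log^+(rR/m)\le2rR$.

For example, take $r=40$ kHz, $\om=1$ Hz and $W(s)=\log(e+s)$. One signal of
finite energy can then carry the exact samples of infinitely many arbitrary
excerpts, played at a volume which falls like a suitable power of time, if and
only if $T_k=O(k)$. In that case the excerpts can also be played at constant
volume, if we allow a bandlimited function of polynomial growth. One attains
$a_j(1+t_j^2)^{-p}$ for a large integer $p$ and then multiplies by $(1+t^2)^p$.

If the series in Eq.~\eqref{excerpts} diverges, then not even a single time can
be isolated. This is because our proof of (i) used just one isolating signal,
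and it applies to every $\rho_1$ above the Nyquist rate of that signal.

\section{Outlook}

The finiteness assumption in Kempf's theorem can be replaced by a local
condition: an amplitude can be prescribed at a cost which is exponential in the
crowding number of its time. Distant bursts enter this number only through the
integral $S_\rho$. In the Lemma they use up a small share of the bandwidth, and
only the times within the radius $R_j$ appear in the sum $L_j(R_j)$.

Three questions remain open here. We have not found the best constant in the
exponent, except in the setting of Proposition 3. Proposition 2 concerns
bandwidths strictly below $\om$, and says nothing about the critical bandwidth
itself or about irregular $W$. Finally, our methods are one-dimensional. For
fields in higher dimensions a single zero set can pass through arbitrarily many
nearby points, so that the arrangement of the points should matter as well as
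their number.

\end{document}
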